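\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[sort&compress, square, numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\card}{\operatorname{card}}

\begin{document}

\title{A Short Proof of the Convergence of the Optimal Weights Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the convergence theorem of Jin, Grama and Liu
for the Optimal Weights Filter, a variant of non-local means. It consists of a
comparison of the optimized weights with uniform ones, followed by the
estimation of one variance. Neither the formula for the weights nor a large
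deviation inequality is needed. The resulting bound has explicit constants,
removes the logarithmic factor from the original rate, and requires only a
fourth moment of the noise. The other three theorems of these authors, on the
form of the weights, on the oracle and on large search windows, also receive
short self-contained proofs.
\end{abstract}

\medskip\noindent\textit{Keywords}: Non-local means, image denoising, optimal
weights, oracle, rate of convergence.

\section{Introduction}

Consider an image observed in white noise,
\begin{equation*}
Y(x)=f(x)+\varepsilon (x),\qquad
x\in \mathbf{I}=\{1/N,2/N,\dots ,1\}^{2}.
\end{equation*}
Here $n=N^{2}$ is the number of pixels, the brightness $f$ is unknown, and the
errors $\varepsilon (x)$ are independent centered Gaussian variables of known
variance $\sigma ^{2}>0$. The Non-Local Means Filter of Buades, Coll and Morel
(2005 \citep{BCM}) estimates $f(x_{0})$ by an average of the $Y(x)$ which
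favors the pixels whose surrounding patch resembles that of $x_{0}$. Jin, Grama
and Liu (2011 \citep{JGL}) obtain the weights of this average by minimizing an
estimated bound on the mean square error, and call the result the Optimal
Weights Filter. Their main theorem \citep[Theorem 4]{JGL} concerns the version
in which one half of the pixels supplies the weights and the other half is
averaged. It states that, for an image of local H\"{o}lder smoothness $\beta$,
the mean square error is $O(n^{-2\beta /(2\beta +2)}\ln n)$.

The proof in \citep{JGL} goes through five lemmas (Lemmas 7--11 there): the
asymptotics of the bandwidth and risk of a triangular-kernel estimator, a
comparison of patch distances with pixel distances, a large deviation
inequality, a uniform bound over the search window, and a bound on the
conditional risk outside an exceptional event. That event is then treated
separately.

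We give a proof of about half a page, which yields the rate
$O(n^{-2\beta /(2\beta +2)})$. Its starting point is taken from
\citep[Lemma 11]{JGL}: the bias is small for any weights, so it is enough to
bound the minimized objective, and this can be done by evaluating the objective
at deterministic weights. Two observations remove the rest of the work. First,
uniform weights are good enough for this purpose, so no bandwidth has to be
analyzed. Second, at uniform weights the objective involves only an
\emph{average} of the estimated patch distances. Its expectation can therefore
be bounded one pixel at a time, by a second moment. The \emph{maximum} of these
distances, which was the source of the large deviations and of the logarithm,
never appears.

Let us mention the related work. The optimization of weights goes back to Sacks
and Ylvisaker (1978 \citep{SY}); see also Roll, Nazin and Ljung (2005
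\citep{RNL}) and Anava and Levy (2016 \citep{AL}). Jin, Grama and Liu treated
Poisson noise (2012 \citep{JGLp}), with a factor $\ln ^{2}n$ in the rate, and
stated a rate without logarithm for a different estimator, the Gaussian-kernel
filter (2012 \citep{JGLc}). Both proofs again use exponential tail bounds.
Optimal weights are studied further by Jin, Grama, Kervrann and Liu (2017
\citep{JGKL}) and by Guo et al.\ (2024 \citep{Guo}). Only the abstracts of
these two articles were available to us, so our comparison of proofs is with
\citep{JGL,JGLp,JGLc}. For non-local means on images with edges, see
Arias-Castro, Salmon and Willett (2011 \citep{ASW}).

Section \ref{Sec:constr} recalls the filter. The convergence theorems are stated
in Section \ref{Sec:main} and proved in Section \ref{Sec:proofs}. Each theorem
carries the number of its counterpart in \citep{JGL}. The main theorem is
proved in Section \ref{Sec:proof main}, which uses none of the other theorems.

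We close with some notation. A pixel $x_{0}$ is fixed throughout, and
\begin{equation*}
\U_{r}=\{x\in \mathbf{I}:\Vert x-x_{0}\Vert _{\infty }\leq r\},\qquad
\rho _{f}(x)=|f(x)-f(x_{0})|.
\end{equation*}
We write $a^{+}=\max (a,0)$. By \emph{weights} on a finite set we mean a
non-negative function on that set with sum $1$.

\section{Construction of the estimator}\label{Sec:constr}

The estimators of this section are those of \citep{JGL}. For a function
$\rho \geq 0$ and weights $w$ on a set $\mathbf{A}\subset \mathbf{I}$, put
\begin{equation*}
g_{\rho }(w)=\Big(\sum_{x\in \mathbf{A}}w(x)\rho (x)\Big)^{2}
+\sigma ^{2}\sum_{x\in \mathbf{A}}w(x)^{2}.
\end{equation*}
If $w$ is deterministic, splitting the error into bias and variance gives
\begin{equation}
\E\Big(\sum_{x\in \mathbf{A}}w(x)Y(x)-f(x_{0})\Big)^{2}\leq g_{\rho _{f}}(w).
\label{bias var}
\end{equation}
The function $g_{\rho }$ is continuous and strictly convex on the compact
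convex set of weights. It thus has a unique minimizer $w_{\rho }$, which
depends continuously on $\rho $. If $\rho \equiv 0$, the minimizer is uniform.
Otherwise it is given by a triangular kernel \citep{SY,JGL}.

\begin{theorem}
\label{Th weights}If $\rho \not\equiv 0$, the equation
$\sum_{x\in \mathbf{A}}\rho (x)(a-\rho (x))^{+}=\sigma ^{2}$ has exactly one
solution $a>0$, and $w_{\rho }(x)$ is proportional to $(a-\rho (x))^{+}$.
\end{theorem}

\begin{remark}
This formula serves only to compute the filter. For the convergence we compare
$w_{\rho }$ with the uniform weights on a non-empty subset
$\mathbf{B}\subset \mathbf{A}$. The square of a mean is at most the mean of the
squares, so
\begin{equation}
g_{\rho }(w_{\rho })\leq \frac{1}{\card\mathbf{B}}\sum_{x\in \mathbf{B}}
\rho (x)^{2}+\frac{\sigma ^{2}}{\card\mathbf{B}}.  \label{compare}
\end{equation}
\end{remark}

As $\rho _{f}$ is unknown, it is estimated from patches. Let $h>0$ be the
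radius of the search window and $\eta \geq 1/N$ that of the patches. Call a
shift $(i/N,j/N)$, $i,j\in \mathbb{Z}$, even or odd according to the parity of
$i+j$, and set
\begin{equation*}
\U_{r}^{\prime }=\{x\in \U_{r}:x-x_{0}\text{ is even}\},\qquad
\PP=\{z\text{ odd}:\Vert z\Vert _{\infty }\leq \eta \},\qquad m=\card\PP.
\end{equation*}
Whenever patches are used, we assume that $x_{0}+z\in \mathbf{I}$ for all
shifts $z$ with $\Vert z\Vert _{\infty }\leq h+\eta $. This is implicit in
\citep{JGL}, since the patches to be compared must lie in the image. For
$0<r\leq h$, with $k=\lfloor Nr\rfloor $ and $l=\lfloor N\eta \rfloor \geq 1$,
we then have
\begin{equation}
\card\U_{r}^{\prime }=k^{2}+(k+1)^{2}\geq nr^{2},\qquad
m=2l(l+1)\geq n\eta ^{2}.  \label{count}
\end{equation}
Equip $\mathbb{R}^{\PP}$ with the norm
$\Vert u\Vert =(\frac{1}{m}\sum_{z\in \PP}u(z)^{2})^{1/2}$, and define, for
$x\in \U_{h}^{\prime }$,
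\begin{equation*}
d(x)=\Vert Y(x+\cdot )-Y(x_{0}+\cdot )\Vert ,\qquad
\widehat{\rho }(x)=\big(d(x)-\sqrt{2}\sigma \big)^{+}.
\end{equation*}
Note that $\widehat{\rho }(x_{0})=0$. Let $\widehat{w}=w_{\widehat{\rho }}$ be
the minimizer of $g_{\widehat{\rho }}$ among the weights on
$\mathbf{A}=\U_{h}^{\prime }$. The filter in the convergence theorems of
\citep{JGL} (equations (28)--(30) there) is
\begin{equation*}
\widehat{f}_{h,\eta }^{\prime }(x_{0})=\sum_{x\in \U_{h}^{\prime }}
\widehat{w}(x)Y(x).
\end{equation*}

\section{Main results}\label{Sec:main}

Fix $L>0$ and $\beta >0$. We say that $f$ is \emph{H\"{o}lder on} $\U_{R}$ if
\begin{equation*}
|f(x)-f(y)|\leq L\Vert x-y\Vert _{\infty }^{\beta }\qquad
\text{for all }x,y\in \U_{R}.
\end{equation*}
Below, $c_{1}$ and $c_{2}$ are arbitrary positive numbers. The constants in
$O(\cdot )$ depend only on $L$, $\beta $, $\sigma $ and the constants in the
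hypotheses, and not on $f$ or $x_{0}$.

The first statement is about the oracle, which knows $\rho _{f}$ up to a
deterministic error $\delta _{n}\geq 0$.

\begin{theorem}
\label{Th oracle}Let $f$ be H\"{o}lder on $\U_{h}$, where
$h\geq c_{1}n^{-\frac{1}{2\beta +2}}$. Let $\rho =\rho _{f}+\delta _{n}$ on
$\U_{h}$, with $\delta _{n}=O(n^{-\frac{\beta }{2\beta +2}})$. Then
$f_{h}^{\ast }(x_{0})=\sum_{x\in \U_{h}}w_{\rho }(x)Y(x)$ satisfies
\begin{equation*}
\E\big(f_{h}^{\ast }(x_{0})-f(x_{0})\big)^{2}
=O\big(n^{-\frac{2\beta }{2\beta +2}}\big).
\end{equation*}
\end{theorem}

The proof is in Section \ref{Sec:proof oracle}. We come to the main theorem.

\begin{theorem}
\label{Th main}Let $0<r\leq h$ and let $f$ be H\"{o}lder on
$\U_{\max (h,\,r+\eta )}$. Then
\begin{equation}
\E\big(\widehat{f}_{h,\eta }^{\prime }(x_{0})-f(x_{0})\big)^{2}\leq
L^{2}h^{2\beta }+2L^{2}r^{2\beta }+\frac{24\sigma ^{2}}{n\eta ^{2}}
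+\frac{\sigma ^{2}}{nr^{2}}.  \label{main bound}
\end{equation}
In particular, for $h=c_{1}n^{-\frac{1}{2\beta +2}}$ and
$\eta =c_{2}n^{-\frac{1}{2\beta +2}}$, we have
\begin{equation}
\E\big(\widehat{f}_{h,\eta }^{\prime }(x_{0})-f(x_{0})\big)^{2}
=O\big(n^{-\frac{2\beta }{2\beta +2}}\big)  \label{main rate}
\end{equation}
if $f$ is H\"{o}lder on $\U_{h+\eta }$, and also if $f$ is H\"{o}lder on
$\U_{h}$ and $c_{2}<c_{1}$.
\end{theorem}

The proof is in Section \ref{Sec:proof main}. In \citep{JGL} the right side of
(\ref{main rate}) has an extra factor $\ln n$, and $c_{1}$ must exceed a
threshold depending on $L$, $\beta $ and $\sigma $. For $\beta \leq 1$,
(\ref{main rate}) is the classical minimax rate (Stone, 1980 \citep{Stone}).

The last theorem allows a much larger search window.

\begin{theorem}
\label{Th large}Let $\eta =c_{2}n^{-\frac{1}{2\beta +2}}$ and $h\geq 2\eta $,
and let $f$ be H\"{o}lder on $\U_{h}$. Then
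\begin{equation*}
\E\big(\widehat{f}_{h,\eta }^{\prime }(x_{0})-f(x_{0})\big)^{2}
=O\big(n^{-\frac{\beta }{2\beta +2}}\sqrt{\ln n}\big).
\end{equation*}
\end{theorem}

The proof is in Section \ref{Sec:proof large}. Theorem 5 of \citep{JGL} states
this bound, with $\ln n$ in place of $\sqrt{\ln n}$, for $h=c_{1}n^{-\alpha }$
and $0<\alpha \leq \frac{1}{2\beta +2}$. If $\alpha <\frac{1}{2\beta +2}$, then
$h\geq 2\eta $ for large $n$. The case $\alpha =\frac{1}{2\beta +2}$ falls
under Theorem \ref{Th main}.

The domain of the H\"{o}lder condition calls for a comment. In \citep{JGL} the
condition is printed on $\U_{h}$, but Lemma 8 there applies it to whole
patches, that is, on $\U_{h+\eta }$. The later paper \citep{JGLc} states it on
$\U_{h+\eta }$. The theorems above cover this reading for all $c_{1}$ and
$c_{2}$, and they cover the printed one whenever $\eta <h$. In the remaining
case the printed condition is not sufficient.

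\begin{remark}
\label{Rem domain}If $\eta \geq h$, there are images $f\geq 0$ vanishing on
$\U_{h}$ for which the mean square error of
$\widehat{f}_{h,\eta }^{\prime }(x_{0})$ is arbitrarily close to $\sigma ^{2}$.
\end{remark}

Such images are constructed in Section \ref{Sec:proof remark}.

\section{Proofs of the main results}\label{Sec:proofs}

\subsection{Proof of Theorem \protect\ref{Th weights}}

The function $a\mapsto \sum \rho \,(a-\rho )^{+}$ is continuous, vanishes at
$0$, is unbounded, and increases strictly once it is positive. So the solution
$a$ exists and is unique. Put $\kappa =(a-\rho )^{+}$ and $Z=\sum \kappa >0$.
Since $a\leq \rho +\kappa $, the Cauchy--Schwarz inequality gives, for all
weights $w$,
\begin{equation*}
a\leq \sum w\rho +\sum w\kappa \leq g_{\rho }(w)^{1/2}
\Big(1+\sigma ^{-2}\sum \kappa ^{2}\Big)^{1/2}.
\end{equation*}
For $w=\kappa /Z$ both inequalities are equalities, because $\rho +\kappa =a$
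where $\kappa >0$, and
$(\sum w\rho ,\,\sigma w)=(\sigma ^{2}/Z)\,(1,\,\kappa /\sigma )$. Hence
$\kappa /Z$ is the minimizer.

\subsection{Proof of Theorem \protect\ref{Th oracle}}\label{Sec:proof oracle}

Let $r=\min (c_{1},1)\,n^{-\frac{1}{2\beta +2}}$. Wherever $x_{0}$ lies, each
side of $\U_{r}$ has at least $\min (\lfloor Nr\rfloor +1,N)\geq Nr$ pixels. By
(\ref{bias var}), the inequality $\rho _{f}\leq \rho $, and (\ref{compare})
with $\mathbf{B}=\U_{r}$, the mean square error is at most
\begin{equation*}
g_{\rho }(w_{\rho })\leq (Lr^{\beta }+\delta _{n})^{2}
+\frac{\sigma ^{2}}{nr^{2}}=O\big(n^{-\frac{2\beta }{2\beta +2}}\big).
\end{equation*}

\subsection{Proof of Theorem \protect\ref{Th main}}\label{Sec:proof main}

\emph{Comparison with uniform weights.} The weights $\widehat{w}$ are computed
from pixels at an odd shift from $x_{0}$, so they are independent of the
observations on $\U_{h}^{\prime }$. We may thus apply (\ref{bias var})
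conditionally on $\widehat{w}$. As $\rho _{f}\leq Lh^{\beta }$ on
$\U_{h}^{\prime }$ and
$\sigma ^{2}\sum \widehat{w}^{2}\leq g_{\widehat{\rho }}(\widehat{w})$, we get
\begin{equation}
\E\big(\widehat{f}_{h,\eta }^{\prime }(x_{0})-f(x_{0})\big)^{2}
\leq \E\,g_{\rho _{f}}(\widehat{w})
\leq L^{2}h^{2\beta }+\E\,g_{\widehat{\rho }}(\widehat{w}).  \label{step1}
\end{equation}
Taking expectations in (\ref{compare}) with $\mathbf{B}=\U_{r}^{\prime }$, and
using (\ref{count}), we get
\begin{equation}
\E\,g_{\widehat{\rho }}(\widehat{w})\leq \max_{x\in \U_{r}^{\prime }}
\E\,\widehat{\rho }(x)^{2}+\frac{\sigma ^{2}}{nr^{2}}.  \label{step2}
\end{equation}

\emph{One variance.} Fix $x\in \U_{r}^{\prime }$. Since
$\widehat{\rho }(x_{0})=0$, we may assume that $v=x-x_{0}\neq 0$. For
$z\in \PP$, the variable $\zeta (z)=\varepsilon (x+z)-\varepsilon (x_{0}+z)$ is
centered Gaussian with variance $2\sigma ^{2}$. So $\zeta (z)^{2}$ has mean
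$2\sigma ^{2}$ and variance $8\sigma ^{4}$, and it is independent of
$\zeta (z^{\prime })^{2}$ unless $z^{\prime }\in \{z,z+v,z-v\}$. The variance
of $\sum_{z}\zeta (z)^{2}$ is therefore a sum of at most $3m$ non-zero
covariances, each at most $8\sigma ^{4}$. Dividing by $m^{2}$,
\begin{equation*}
\E\big(\Vert \zeta \Vert ^{2}-2\sigma ^{2}\big)^{2}\leq 24\sigma ^{4}/m.
\end{equation*}
The pixels $x+z$ and $x_{0}+z$ lie in $\U_{r+\eta }$, at distance at most $r$
from each other. Hence $d(x)\leq Lr^{\beta }+\Vert \zeta \Vert $ by the
triangle inequality, and
\begin{equation*}
\widehat{\rho }(x)\leq Lr^{\beta }+\big|\Vert \zeta \Vert -\sqrt{2}\sigma \big|
\leq Lr^{\beta }
+\frac{\big|\Vert \zeta \Vert ^{2}-2\sigma ^{2}\big|}{\sqrt{2}\sigma }.
\end{equation*}
By $(a+b)^{2}\leq 2a^{2}+2b^{2}$ and $m\geq n\eta ^{2}$, it follows that
\begin{equation}
\E\,\widehat{\rho }(x)^{2}\leq 2L^{2}r^{2\beta }
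+\frac{24\sigma ^{2}}{n\eta ^{2}}.  \label{step3}
\end{equation}
Together, (\ref{step1}), (\ref{step2}) and (\ref{step3}) give
(\ref{main bound}). The two cases of (\ref{main rate}) follow by taking $r=h$
and $r=h-\eta $ respectively. \ \rule{0.5em}{0.5em}

\begin{remark}
The Gaussian law entered only through the variance of $\zeta (z)^{2}$. For
independent, identically distributed, centered errors with variance
$\sigma ^{2}$ and fourth moment $\mu _{4}<\infty $, that variance is
$2(\mu _{4}+\sigma ^{4})$. Theorem \ref{Th main} therefore holds for such
errors, with $6(1+\mu _{4}/\sigma ^{4})$ in place of $24$.
\end{remark}

\subsection{Proof of Theorem \protect\ref{Th large}}\label{Sec:proof large}

In a large window the bound $\rho _{f}\leq Lh^{\beta }$ is too weak. As in
\citep[Lemma 12]{JGL}, we bound $\rho _{f}^{2}$ in terms of $\widehat{\rho }$
instead. Only the lower tail of $d(x)^{2}$ matters here. We treat it by the
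argument of Maurer (2003 \citep{Maurer}) for non-negative variables, together
with Hoeffding's device of splitting a sum into sums of independent terms (see
Janson, 2004 \citep{Janson}). Both are written out below.

\begin{lemma}
\label{Lemma lower}Let $K=3(2\sigma ^{2}+L^{2})^{2}$. Under the hypotheses of
Theorem \ref{Th large}, there is a random variable $T\geq 0$ with
$\E\,T\leq 2\sqrt{K\ln n/m}$ such that
\begin{equation*}
\rho _{f}(x)^{2}\leq 8\big((L+3\sigma )\widehat{\rho }(x)+T
+L^{2}\eta ^{2\beta }\big)\qquad \text{for all }x\in \U_{h}^{\prime }.
\end{equation*}
\end{lemma}

\begin{proof}
The inequality is trivial at $x_{0}$. Fix $x\in \U_{h}^{\prime }$ with
$v=x-x_{0}\neq 0$, and put $b=(\rho _{f}(x)-2L\eta ^{\beta })^{+}$, so that
$b\leq L$. The set
$\mathbf{Q}=\{z\in \PP:z_{1}v_{1}\leq 0,\ z_{2}v_{2}\leq 0\}$ has at least
$m/4$ elements, by the symmetry of $\PP$. For $z\in \mathbf{Q}$, both $x+z$ and
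$x_{0}+z$ lie in $\U_{h}$, whence $|f(x+z)-f(x_{0}+z)|\geq b$. Consequently
$D_{z}=Y(x+z)-Y(x_{0}+z)$ satisfies
\begin{equation*}
\E D_{z}^{2}\geq a_{z}:=2\sigma ^{2}+b^{2}\mathbf{1}_{\mathbf{Q}}(z),\qquad
z\in \PP.
\end{equation*}
Let $X_{z}=a_{z}D_{z}^{2}/\E D_{z}^{2}$. Then $0\leq X_{z}\leq D_{z}^{2}$ and
$\E X_{z}=a_{z}$. Moreover $\E X_{z}^{2}\leq 3a_{z}^{2}\leq K$, since
$\E D^{4}\leq 3(\E D^{2})^{2}$ for every Gaussian variable $D$. Define
\begin{equation*}
T(x)=\frac{1}{m}\sum_{z\in \PP}(a_{z}-X_{z}),\qquad T(x_{0})=0,\qquad
T=\max_{y\in \U_{h}^{\prime }}T(y).
\end{equation*}
We have
\begin{equation*}
2\sigma ^{2}+\frac{b^{2}}{4}-T\leq \frac{1}{m}\sum_{z\in \PP}X_{z}
\leq d(x)^{2}\leq \big(\widehat{\rho }(x)+\sqrt{2}\sigma \big)^{2}.
\end{equation*}
If $\widehat{\rho }(x)\leq L$, this gives
$b^{2}\leq 4(L+3\sigma )\widehat{\rho }(x)+4T$. If $\widehat{\rho }(x)>L$, the
same bound holds because $b\leq L$. As
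$\rho _{f}(x)^{2}\leq 2b^{2}+8L^{2}\eta ^{2\beta }$, the stated inequality
follows.

It remains to bound $\E\,T$. From $e^{-u}\leq 1-u+u^{2}/2$ for $u\geq 0$ we
obtain
\begin{equation*}
\E\,e^{s(a_{z}-X_{z})}\leq e^{sa_{z}}\big(1-sa_{z}+Ks^{2}/2\big)
\leq e^{Ks^{2}/2},\qquad s\geq 0.
\end{equation*}
Color the points of each progression $z+\mathbb{Z}v$ alternately. This splits
$\PP$ into two classes $\PP_{1}$ and $\PP_{2}$. Within a class, the $X_{z}$
depend on disjoint pairs of pixels and so are independent. By the
Cauchy--Schwarz inequality, for $t>0$,
\begin{equation*}
\E\,e^{tT(x)}\leq \prod_{j=1}^{2}\Big(\prod_{z\in \PP_{j}}
\E\,e^{\frac{2t}{m}(a_{z}-X_{z})}\Big)^{1/2}\leq e^{Kt^{2}/m}.
\end{equation*}
Jensen's inequality now gives
$e^{t\E T}\leq \sum_{y}\E\,e^{tT(y)}\leq ne^{Kt^{2}/m}$, and we choose
$t=\sqrt{m\ln n/K}$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{Th large}]
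Let $G=\E\,g_{\widehat{\rho }}(\widehat{w})$. Since $h\geq 2\eta $, the bounds
(\ref{step2}) and (\ref{step3}) hold with $r=\eta $ and give
$G=O(n^{-\frac{2\beta }{2\beta +2}})$. By the definition of
$g_{\widehat{\rho }}$, we have $\sigma ^{2}\E\sum \widehat{w}^{2}\leq G$ and
$\E\sum \widehat{w}\widehat{\rho }\leq \sqrt{G}$. Combine the first inequality
of (\ref{step1}) with
$(\sum \widehat{w}\rho _{f})^{2}\leq \sum \widehat{w}\rho _{f}^{2}$ and Lemma
\ref{Lemma lower}. The mean square error is then at most
\begin{equation*}
8\Big((L+3\sigma )\sqrt{G}+2\sqrt{K\ln n/m}+L^{2}\eta ^{2\beta }\Big)+G,
\end{equation*}
which is $O(n^{-\frac{\beta }{2\beta +2}}\sqrt{\ln n})$ because
$m\geq c_{2}^{2}n^{\frac{2\beta }{2\beta +2}}$.
\end{proof}

\subsection{Proof of Remark \protect\ref{Rem domain}}\label{Sec:proof remark}

Take $f=t\varphi $, where $t>0$ and $\varphi $ vanishes on $\U_{h}$ and has
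distinct positive values at the other pixels. Let
$x\in \U_{h}^{\prime }\setminus \{x_{0}\}$, and pick a non-zero coordinate of
$x-x_{0}$. Choose $z\in \PP$ whose corresponding coordinate has the same sign
and modulus $\lfloor N\eta \rfloor /N$; the other coordinate, $0$ or $1/N$,
makes $z$ odd. Then $\Vert x+z-x_{0}\Vert _{\infty }>\eta \geq h$, so
$\varphi (x+z)\neq \varphi (x_{0}+z)$. Hence, for each realization of the
noise, $\widehat{\rho }(x)\rightarrow \infty $ as $t\rightarrow \infty $.

Comparison with the unit mass at $x_{0}$ gives
$g_{\widehat{\rho }}(\widehat{w})\leq \sigma ^{2}$, so that
$\widehat{w}(x)\widehat{\rho }(x)\leq \sigma $. Thus $\widehat{w}$ tends to
that unit mass. Since $f=0$ on $\U_{h}$, the mean square error equals
$\sigma ^{2}\E\sum \widehat{w}^{2}$, which tends to $\sigma ^{2}$ by bounded
convergence.

\section{Conclusion}

The arguments above can be summarized in three points.

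\begin{enumerate}
\item The main theorem of \citep{JGL} follows from the minimizing property of
the weights and one variance bound.

\item Its logarithmic factor and its lower bound on $c_{1}$ are unnecessary,
and the Gaussian assumption can be weakened to a finite fourth moment.

\item As in \citep{JGL}, Theorems \ref{Th main} and \ref{Th large} concern the
filter with split pixels. Nothing is claimed for the version that uses the same
pixels for the weights and for the average.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AL} O.~Anava and K.Y. Levy.
\newblock $k^{\ast }$-nearest neighbors: from global to local.
\newblock In \emph{Adv. Neural Inf. Process. Syst.}, 2016. arXiv:1701.07266.

\bibitem{ASW} E.~Arias-Castro, J.~Salmon, and R.~Willett.
\newblock Oracle inequalities and minimax rates for non-local means and related
adaptive kernel-based methods. \newblock arXiv:1112.4434, 2011.

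\bibitem{BCM} A.~Buades, B.~Coll, and J.M. Morel.
\newblock A review of image denoising algorithms, with a new one.
\newblock \emph{Multiscale Model. Simul.}, 4(2):490--530, 2005.

\bibitem{Guo} Y.~Guo, C.~Wu, Y.~Zhao, T.~Wang, G.~Chen, Q.~Jin, and Y.~Dong.
\newblock The optimal weights of non-local means for variance stabilized noise
removal. \newblock \emph{J. Sci. Comput.}, 2024.

\bibitem{Janson} S.~Janson.
\newblock Large deviations for sums of partly dependent random variables.
\newblock \emph{Random Structures Algorithms}, 24(3):234--248, 2004.

\bibitem{JGKL} Q.~Jin, I.~Grama, C.~Kervrann, and Q.~Liu.
\newblock Nonlocal means and optimal weights for noise removal.
\newblock \emph{SIAM J. Imaging Sci.}, 10(4):1878--1920, 2017.

\bibitem{JGL} Q.~Jin, I.~Grama, and Q.~Liu.
\newblock Removing Gaussian noise by optimization of weights in non-local
means. \newblock arXiv:1109.5640, 2011.

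\bibitem{JGLp} Q.~Jin, I.~Grama, and Q.~Liu.
\newblock A new Poisson noise filter based on weights optimization.
\newblock arXiv:1201.5968, 2012.

\bibitem{JGLc} Q.~Jin, I.~Grama, and Q.~Liu.
\newblock Convergence theorems for the non-local means filter.
\newblock arXiv:1211.6143, 2012.

\bibitem{Maurer} A.~Maurer.
\newblock A bound on the deviation probability for sums of non-negative random
variables. \newblock \emph{J. Inequal. Pure Appl. Math.}, 4(1), Article 15,
2003.

\bibitem{RNL} J.~Roll, A.~Nazin, and L.~Ljung.
\newblock Nonlinear system identification via direct weight optimization.
\newblock \emph{Automatica}, 41(3):475--490, 2005.

\bibitem{SY} J.~Sacks and D.~Ylvisaker.
\newblock Linear estimation for approximately linear models.
\newblock \emph{Ann. Stat.}, 6(5):1122--1137, 1978.

\bibitem{Stone} C.J. Stone.
\newblock Optimal rates of convergence for nonparametric estimators.
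\newblock \emph{Ann. Stat.}, 8(6):1348--1360, 1980.
\end{thebibliography}

\end{document}
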